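# Mixed strategies yield Gaussian Max-Min and Min-Max for light-tailed random matrices with geometrically coupled dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proverb warns against putting all eggs in one basket. How much is gained by heeding it? Consider a game with $c$ strategies, $l$ scenarios, and independent and identically distributed payoffs, where $c$ grows geometrically with $l$. A player who commits to one strategy secures the Max-Min of the payoff matrix, whose fluctuations are known to be Gumbel and of order $1/l$. A player who mixes strategies secures the von Neumann value. We determine the limit-law of this value for payoffs that have a density in some $L^p$, $p>1$, and a finite moment generating function near the relevant tilt. The value has an explicit centering and Gaussian fluctuations of order $l^{-3/2}$, with convergence in total variation. With probability tending to one the optimal mixture uses exactly $l$ strategies, and its weights are asymptotically uniform on the simplex. We also find how many rows are needed for their convex hull to reach a given diagonal point. If $q$ is the probability of the diagonal half-space beyond that point, this number is $l/(eq)$, with Gaussian relative fluctuations of size $2/\sqrt l$.

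## I. Introduction

A matrix $\mathbf T$ with $c$ rows and $l$ columns defines a zero-sum game. One player picks a row, the other picks a column, and the first receives the corresponding entry. With pure strategies the first player can guarantee the *Max-Min* $\max_i\min_jT_{i,j}$, and the second can hold the payment to the *Min-Max* $\min_j\max_iT_{i,j}$. With mixed strategies the two guarantees coincide, by von Neumann's theorem:
$$V=\max_{x}\min_j\sum_i x_iT_{i,j}=\min_{y}\max_i\sum_jT_{i,j}y_j, \tag{1}$$
where $x$ and $y$ range over probability vectors.

For independent and identically distributed (IID) entries, the pure problem is well understood. Its study began with Chernoff and Teicher [1]. Eliazar, Metzler and Reuveni [2,3] coupled the two dimensions *geometrically*, and obtained Gumbel limit-laws for entries with a density. Like the Central Limit Theorem (CLT), these laws have a wide domain of attraction and a scale whose order does not depend on the entries. Game theory is the first motivation given in [2], but its central quantity $V$ is not treated there. Indeed, $V$ solves a random linear program and is not an extreme of independent variables.

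Work on $V$ has concentrated on matrices with comparable dimensions. Cover [4] computed the probability that $V>0$ for symmetric entries. Faris and Maier [5] conjectured from experiments that $V$ is of order $1/n$ for $n\times n$ Gaussian matrices. Berg and Engel [6] applied the replica method, and Jonasson [7] bounded the optimal supports. Recently, Cosson and Massoulié [8] proved the order $1/n$. For strongly rectangular Gaussian matrices they located $V$ up to a factor that is the square root of the logarithm of the larger dimension. Zhou [9] proved a Gaussian limit-law on the scale $1/n$ for square matrices with symmetric entries of finite variance. We know of no limit-law for $V$ under a geometric coupling, even for Gaussian entries.

A parallel question in stochastic geometry asks how many random points in $\mathbb R^l$ are needed for their convex hull to contain a given point. At a center of symmetry, Wendel's formula [10] gives about $2l$; see [11] for an extension. For exponentially many points, Dyer, Füredi and McDiarmid [12], and later Gatzouras and Giannopoulos [13], showed that the exponential rate is governed by the Cramér transform. Hayakawa, Lyons and Oberhauser [14] placed the median number between $1/(2a)$ and about $3l/a$, where $a$ is the half-space depth of the point. This leaves a gap of order $l$.

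This paper solves the mixed problem under the geometric coupling, for entries with an $L^p$ density and an exponential moment. Firstly, we find the limiting structure of the optimal strategies. Secondly, we deduce a Gaussian limit-law for $V$ on the scale $l^{-3/2}$. Thirdly, for points on the diagonal, we obtain the exact convex-hull threshold and its critical window.

Section II gives the setting and the limit-law for the strategies. Sections III and IV treat the mixed Max-Min and Min-Max. Section V presents applications, and sections VI and VII discuss and conclude. All proofs are in the Appendix.

## II. Bedrock

Let the entries of $\mathbf T$ be IID copies of a random variable $T$, and set $K(\theta)=\ln\mathbf E[e^{\theta T}]$. Throughout the paper we assume:

1. $T$ has a density $f$, and $f^p$ is integrable for some $p>1$.
2. $K$ is finite in a neighborhood of a given number $\theta$.

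We take $\theta>0$, except in section IV. The *reference value*, the tilted variance and the Cramér rate are
$$t_*=K'(\theta),\qquad \sigma^2=K''(\theta),\qquad J(t_*)=\theta t_*-K(\theta)>0. \tag{2}$$
The assumptions hold for the Exponential, Gamma, Inverse-Gauss, Uniform, Beta and Normal laws, with any $t_*$ strictly between the mean and the upper end of the support.

The dimensions tend to infinity with the geometric coupling
$$\frac{\ln c}{l}\longrightarrow J(t_*). \tag{3}$$
Let $q_l(t)$ be the probability that the average of a row exceeds $t$. Define the centering $t_l$ as a solution of
$$c\cdot q_l(t_l)=\frac le. \tag{4}$$
Then $t_l\to t_*$. We denote by $\theta_l$ and $\sigma_l$ the parameters that Eq. (2) associates with $t_l$.

Call $\mathbf T$ *regular* if some $l$ of its rows form a matrix $A$ with the following properties. The equations
$$\lambda^{\top}A=v\mathbf 1^{\top},\qquad Ay=v\mathbf 1,\qquad \textstyle\sum_i\lambda_i=\sum_jy_j=1 \tag{5}$$
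have a unique solution, all $\lambda_i$ and $y_j$ are positive, and every other row earns less than $v$ against $y$. By complementary slackness, $V=v$, the optimal strategies are unique, and so is the set of $l$ rows.

For a regular matrix, let $q$ be the probability that a fresh independent row earns more than $V$ against $y$. With $|\cdot|$ the Euclidean norm, set
$$Z_1=\sqrt l\,\ln\frac{cq}{l},\qquad Z_2=\frac{\sqrt l}{2}\left(l|\lambda|^2-2\right),\qquad Z_3=\frac{\sqrt l}{2}\left(\theta_l^2\sigma_l^2\,|ly-\mathbf 1|^2-l|\lambda|^2\right). \tag{6}$$

**Proposition 1.** *Under assumptions 1–2 and the coupling of Eq. (3), the matrix $\mathbf T$ is regular with probability tending to one. The total-variation distance between the law of $\lambda$ and the uniform law on the simplex tends to zero. The variables $Z_1,Z_2,Z_3$ converge jointly in law to independent centered Normal variables with variances $1,1,2$.*

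See the Appendix for the proof. The row player thus discards all but $l$ of exponentially many strategies. The weights given to these $l$ behave like the spacings of uniform points on the unit interval, whatever the admissible law of $T$. The column player mixes almost uniformly, with relative deviations of order $l^{-1/2}$.

## III. Max-Min

We now turn to the value. Here and below, $\mathcal N$ is a standard Normal random variable.

**Proposition 2.** *Under assumptions 1–2 and the coupling of Eq. (3),*
$$\frac{\theta}{2}\,l^{3/2}\,(V-t_l)\longrightarrow\mathcal N \tag{7}$$
*in total variation. Moreover, $\theta l^{3/2}(V-t_l)-(Z_2+Z_3-Z_1)$ tends to zero in probability.*

See the Appendix for the proof. Proposition 2 gives the approximation in law
$$V\simeq t_l+\frac{2}{\theta\, l^{3/2}}\,\mathcal N. \tag{8}$$
Its deterministic part is a quantile of a single row average. Its random part depends on the law of $T$ only through $\theta$. Table 1 compares Eq. (8) with its pure-strategy counterpart.

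## IV. Min-Max

Now let the minimizing player have the many strategies. Take $\theta<0$ in assumption 2, so that $t_*$ lies below the mean of $T$. Let $s_c$ be a value below which the average of a column falls with probability $c/(el)$.

**Proposition 3.** *Under assumptions 1–2 with $\theta<0$, if $c\to\infty$ and $(\ln l)/c\to J(t_*)$, then*
$$\frac{|\theta|}{2}\,c^{3/2}\,(V-s_c)\longrightarrow\mathcal N \tag{9}$$
*in total variation.*

See the Appendix for the proof.

## V. Application

**Approximation.** Given $c$ and $l$, Eqs. (4) and (8) approximate $V$ without solving the game. They also quantify the gain from mixing. The pure Max-Min is anchored at a value $t_0$ with $\Pr(T>t_0)=e^{-J(t_*)}$ [2], and $t_0<t_*$ because Chernoff's inequality is strict. For unit-mean Exponential entries and $c=2^l$, we have $t_0=\ln2\approx0.69$ and $t_*\approx2.68$.

**Design.** By Eq. (A8) below, the choice
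$$c=\frac{\sqrt{2\pi}\,\theta\sigma}{e}\;l^{3/2}e^{lJ(t_*)}\left(1+o(l^{-1/2})\right) \tag{10}$$
allows $t_l$ to be replaced by $t_*$ in Eq. (7). A target fluctuation magnitude $m$ calls for $l\simeq(2/\theta m)^{2/3}$. Hence $\ln c$ is of order $m^{-2/3}$, whereas the pure design of [2] needs order $m^{-1}$.

**Convex hulls.** Draw rows one after another. Let $N_l$ be the number drawn when their convex hull first contains $(t_*,\dots,t_*)$.

**Proposition 4.** *Under assumptions 1–2 with $\theta>0$, as $l\to\infty$,*
$$\frac{e\,q_l(t_*)\,N_l-l}{2\sqrt l}\longrightarrow\mathcal N\quad\text{in law.} \tag{11}$$

See the Appendix for the proof.

## VI. Discussion

Proposition 1 explains the constants $e$ and $2$. A fresh row beats the optimal $y$ with probability about $l/c$. If $y$ were exactly uniform, this would give $c\,q_l(V)\simeq l$. The deviation of $y$ from uniformity multiplies the probability by about $\exp(\tfrac12\theta^2\sigma^2|ly-\mathbf 1|^2)$, which tends to $e$. This accounts for Eq. (4). The three independent sources of noise in Eq. (6) have total variance $1+1+2=4$, which accounts for the factor $2$ in Eq. (8).

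Several ingredients of the proof are borrowed. Counting equilibria by their supports is in the spirit of McLennan and Berg [15]. The behavior of $Z_1$ reflects the exact Beta law of Campi and Garatti [16] for violation probabilities. Fourier analysis of matrices with prescribed row and column sums follows Barvinok and Hartigan [17], and the tail estimate is of Bahadur–Ranga Rao type [18].

The main step is to regard each weight $y_j$ as a random mark attached to column $j$. The Jacobian of Eq. (5) is a squared determinant, so Andréief's identity [19] then reduces the integral over all columns to a determinant of one-column integrals. We evaluate the result, including its constant factor, on a small region of strategies. That region turns out to carry probability $1-o(1)$. No stability estimate for the linear program is needed.

The assumptions are narrower than those of [2]. They exclude heavy upper tails, such as Pareto and Log-Normal, when $\theta>0$. We make no claim for lattice entries, for couplings slower than geometric, or for points off the diagonal.

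## VII. Conclusion

For light-tailed entries with an $L^p$ density, mixing changes the location, the scale and the statistics of the geometrically coupled Max-Min and Min-Max. The anchor moves from a quantile of one entry to a large-deviation quantile of an average. The scale shrinks from $1/l$ to $l^{-3/2}$, and the statistics change from Gumbel to Gauss. The limit-law remains universal within this class, and its anchor remains tunable.

## VIII. Appendix

We write $C$ and $\eta$ for large and small positive constants that do not depend on $l$ and may change between occurrences. The notation $\tilde O(a)$ means $O(a\ln^Cl)$.

For $v$ near $t_*$, let $\theta_v,\sigma_v,J(v)$ be given by Eq. (2) with $K'(\theta_v)=v$. Let $h$ be the density of $x=(T-v)/\sigma_v$ under the exponential tilt $\theta_v$. Put
$$M(w)=\int e^{wx}h(x)\,dx,\qquad k(w)=\ln M(w)=\frac{w^2}2+\frac{\kappa w^3}6+\frac{\rho w^4}{24}+O(w^5),$$
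$$\varepsilon=\frac1{\theta_v\sigma_v},\qquad\gamma=\varepsilon+\frac\kappa2,\qquad C_0=\frac{7\kappa^2}{24}-\frac{\varepsilon\kappa}2-\frac{3\rho}8. \tag{A1}$$
The untilted density of $x$ is $e^{-J(v)-x/\varepsilon}h(x)$. Set $h_b(x)=e^{bx-k(b)}h(x)$. All estimates are uniform for $v$ near $t_*$.

For small real $a$, let $\varphi_a$ be the characteristic function of $h_a$, and write $\varphi=\varphi_0$. Let $\psi_a=\max(|\varphi_a|,\eta|\varphi_a'|,\eta|\varphi_a''|)$, with $\eta$ so small that the last two terms never exceed $1/2$. By Hölder's inequality, the functions $(1+x^2)h_a(x)$ are bounded in some $L^{p'}$ with $p'>1$. The Riemann–Lebesgue lemma and the Hausdorff–Young inequality therefore give, uniformly in $a$,
$$\psi_a(z)\le e^{-\eta\min(z^2,1)},\qquad\lim_{|z|\to\infty}\psi_a(z)=0,\qquad\int\psi_a^n\le\frac C{\sqrt n}\ \text{ for large }n. \tag{A2}$$

### A. A general formula for the law of the equilibrium

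Let $r$ be independent of $\mathbf T$, with a continuous compactly supported density $\chi$. For a regular matrix with value $v$, define $b_1,\dots,b_l$ by
$$1+\varepsilon b_j=(l+\varepsilon r)\,y_j. \tag{A3}$$
Write $B_n=\sum_jb_j^n$, so that $B_1=r$. We only consider the box $|b_j|\le b_0:=l^{-1/2}\ln l$, on which $y>0$.

Put $L=|\lambda|^2$. Call $\lambda$ *typical* if $\max_i\lambda_i\le(\ln l)^2/l$ and $|lL-2|\le l^{-1/3}$. A uniform point of the simplex is a normalized vector of IID Exponential variables. Hence it is typical with probability tending to one, and by the delta method its $Z_2$ converges in law to $\mathcal N$.

Under $\mathbf E_b$, let $X$ be an $l\times l$ matrix with independent entries, where the entries of the column $x_j$ have density $h_{b_j}$. Let $\tilde x_j$ be the projection of $x_j$ on $\lambda^\perp$, in an orthonormal basis. Let $D$ be the determinant with columns $(1,\tilde x_j)$. Define a positive measure on the box by
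$$\Gamma_{v,\lambda}(db)=\mathbf E_b\Big[D^2\,\delta(\lambda^\top X)\,\delta_\perp\Big(\sum_j(1+\varepsilon b_j)x_j\Big)\Big]\,db,$$
where $\delta_\perp$ is the Dirac function of $\lambda^\perp$. Finally, let $U$ be the first coordinate of $\sum_j(1+\varepsilon b_j)x_j$, and set $g(b)=\varepsilon^{-1}\mathbf E_b[e^{-U/\varepsilon};U>0]$. A change of measure shows that
$$q=\varepsilon\, g(b)\exp\Big(-lJ(v)+\sum_jk(b_j)\Big). \tag{A4}$$

**Lemma 5.** *On the event that $\mathbf T$ is regular, $V$ is near $t_*$ and $b$ is in the box, the law of $(V,\lambda,b)$ is*
$$\binom cl q^l(1-q)^{c-l}\;\frac{\theta_v}{|\lambda|}\;\frac{\chi(B_1)}{g(b)^{l}}\;\Gamma_{v,\lambda}(db)\,d\lambda_1\cdots d\lambda_{l-1}\,dv. \tag{A5}$$

*Proof.* There are $\binom cl$ mutually exclusive choices of rows. The other rows contribute $(1-q)^{c-l}$.

Take $v$ and the first $l-1$ coordinates of $\lambda$ and of $y$ as the unknowns. Use the $l$ column equations and the first $l-1$ row equations of Eq. (5); the last row equation follows from these. Let $\Delta$ be the sum of the cofactors of $A$. It is almost surely nonzero, so the solution is unique, and $\operatorname{adj}(A-v\mathbf 1\mathbf 1^\top)=\Delta\,y\lambda^\top$.

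The Jacobian is block triangular, with block determinants $\pm\Delta$ and $\pm\lambda_l\Delta$. The Dirac function of the first $l-1$ row equations equals $|\lambda|\delta_\perp/\lambda_l$. For $X=(A-v\mathbf 1\mathbf 1^\top)/\sigma_v$ we have $|D|=\sigma_v^{1-l}|\Delta||\lambda|$. By the coarea formula, $(v,\lambda,y)$ has density
$$\frac1{\sigma_v|\lambda|}\,\mathbf E\big[D^2\,\delta(\lambda^\top X)\,\delta_\perp(Xy)\big].$$

By Eq. (A3) and homogeneity, $\delta_\perp(Xy)\,dy\,dr=\varepsilon^{l-1}\delta_\perp\big(\sum_j(1+\varepsilon b_j)x_j\big)\,db$. On the support of this Dirac function, $-\sum_jX_{i,j}/\varepsilon=\sum_jb_jX_{i,j}$ for every row $i$. So by Eq. (A4), passing from $\mathbf E$ to $\mathbf E_b$ produces the factor $(q/\varepsilon g(b))^l$. Since $1/(\varepsilon\sigma_v)=\theta_v$, Eq. (A5) follows. ∎

Next we compute a Fourier transform of $\Gamma_{v,\lambda}$. Fix real numbers $\xi,\omega,\omega'$, and for a scalar $b$ put
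$$\vartheta(b)=\xi b+\tfrac12\omega\sqrt l\,(b^2-L)+\omega'\sqrt l\,b^3 .$$
Write $\delta_\perp$ as a Fourier integral over $s\in\lambda^\perp$. For fixed $s$, all the pairs $(b_j,x_j)$ are then integrated against the same complex measure. Andréief's identity states that $\int\det[a_1,\dots,a_l]^2\prod_j\mu(da_j)=l!\det\int aa^\top\mu(da)$. It gives
$$\int e^{\mathrm i\sum_j\vartheta(b_j)}\,\Gamma_{v,\lambda}(db)=\frac{l!}{(2\pi)^{l-1}}\int_{\lambda^\perp}\det G(s)\,ds. \tag{A6}$$
To express the one-column matrix $G$, multiply $\delta(\lambda\cdot x)$ by $e^{-b\lambda\cdot x/L}$, which does not change it, and write it as a Fourier integral over $\nu$. This yields
$$G(s)=\frac1{2\pi}\int_{-b_0}^{b_0}\!\int_{\mathbb R}e^{\mathrm i\vartheta(b)}\,\frac{H(w)}{M(b)^{l}}\,d\nu\,db,\qquad H(w)=\int\binom1{\tilde x}\binom1{\tilde x}^{\!\top}e^{w\cdot x}\prod_ih(x_i)\,dx, \tag{A7}$$
where
$$w_i=b+\mathrm i\zeta_i,\qquad\zeta_i=(1+\varepsilon b)s_i+u\lambda_i,\qquad u=\nu+\mathrm ib/L .$$

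These inversions are classical if $f$ is first convolved with a narrow Gaussian, with all normalizing constants kept fixed. To remove the convolution, integrate both sides of Eq. (A6) against a test function of $v$ and of typical $\lambda$. The left side is then the expectation of a bounded function of $A$, and converges by $L^1$ convergence of densities. The right side converges by dominated convergence, using the bounds of Step 1 in subsection C. So, for large $l$, Eq. (A6) holds for almost every $v$ and typical $\lambda$.

### B. The probability of a half-space

**Lemma 6.** *Uniformly for $b$ in the box with $B_1$ and $B_2$ bounded, $g(b)=(2\pi l)^{-1/2}(1+O(1/l))$. If also $B_2\to2$, then*
$$g(b)^l=(2\pi l)^{-l/2}\exp\left(C_0-\tfrac12(B_1+2\gamma)^2+o(1)\right).$$

*Proof.* Fourier inversion gives
$$g(b)=\frac1{2\pi}\int\frac{\mathbf E_b[e^{\mathrm i\tau U}]}{1+\mathrm i\varepsilon\tau}\,d\tau .$$
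By Eq. (A2) we may restrict to $|\tau|\le b_0$. The mean of $U$ is $\mu=B_1+\gamma B_2+o(1)$. Its variance is $l+\beta$, where $\beta=2\gamma B_1+(\varepsilon^2+2\varepsilon\kappa+\rho/2)B_2+o(1)$. Its next two cumulants are $\kappa l+O(1)$ and $\rho l+O(1)$. The logarithm of the integrand is therefore
$$-\frac{l\tau^2}2+\mathrm i\Big[(\mu-\varepsilon)\tau-\frac{\kappa l\tau^3}6\Big]-\frac{(\beta+\varepsilon^2)\tau^2}2+\frac{\rho l\tau^4}{24}+\tilde O(l^{-3/2}).$$
Integrating against the Gaussian gives
$$l\ln\big(\sqrt{2\pi l}\,g(b)\big)=-\frac{(\mu-\gamma)^2}2-\frac{\kappa^2}{12}-\frac{\beta+\varepsilon^2}2+\frac\rho8+o(1).$$
This proves the first claim. Substituting $B_2=2$ proves the second. ∎

Taking $b=0$ in Eq. (A4) gives
$$q_l(v)=\frac{e^{-lJ(v)}}{\theta_v\sigma_v\sqrt{2\pi l}}\,\big(1+O(1/l)\big). \tag{A8}$$
Since $J'(v)=\theta_v>0$, Eqs. (3) and (4) imply $t_l\to t_*$.

### C. The determinant integral

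**Lemma 7.** *Let $v\to t_*$ and let $\lambda$ be typical. Then*
$$\Big(\frac l{2\pi}\Big)^{(l-1)/2}\int_{\lambda^\perp}\det G(s)\,ds=\sqrt2\,\exp\Big(C_0-2\mathrm i\gamma\xi-\frac{\xi^2}2-\omega^2\Big)+o(1).$$

*Proof.* Call a set of $s$ *negligible* if it contributes $o(1)$ to the left side when $\det G$ is replaced by its modulus. We use throughout that $H(w)$ is the compression to $\mathbb R\oplus\lambda^\perp$ of an $(l+1)\times(l+1)$ matrix. The entries of that matrix are $\prod_iM(w_i)$ and its first and second partial derivatives.

**Step 1: large $s$.** Write $w_i=a_i+\mathrm iz_i$, where $a_i=b(1-\lambda_i/L)$ and $z=(1+\varepsilon b)s+\nu\lambda$. Then $\sum a_i^2=b^2(l-1/L)$, and
$$\prod_i\frac{M(a_i)}{M(b)}=\exp\Big(-\frac{b^2}{2L}+o(1)\Big).$$
We have $|\varphi_a''|\le C\psi_a$ and $|\varphi_a'(z)|\le C(|a|+\min(|z|,1))\psi_a(z)$. So the integrand in Eq. (A7) has operator norm at most
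$$Ce^{-b^2/2L}\Big(1+lb^2+\sum_i\min(z_i^2,1)\Big)\prod_i\psi_{a_i}(z_i)\le Ce^{-lb^2/5}\,\Psi^2,\qquad\Psi:=\prod_i\psi_{a_i}(z_i)^{1/4}. \tag{A9}$$

By Cauchy–Schwarz, at least $l/9$ of the $\lambda_i$ are at least $1/(2l)$. Hölder's inequality over these indices and Eq. (A2) give $\int\Psi\,d\nu\le C\sqrt l$. Thus the measure $e^{-lb^2/5}\Psi\,d\nu\,db$ has bounded mass, and Jensen's inequality gives
$$|\det G(s)|\le\|G(s)\|^l\le C^l\iint\Psi^l\,d\nu\,db .$$
Integrate over $|s|>R$, and change variables from $(s,\nu)$ to $z$. By Eq. (A2), the result is at most
$$\Big(\frac C{\sqrt l}\Big)^l\sup_{|z|>R/2}\Psi^{l/2},$$
with $C$ independent of $R$. Also by Eq. (A2), $\sup_{|z|>R/2}\Psi\to0$ as $R\to\infty$, uniformly in $l$ and $b$. We fix $R$ so large that $\{|s|>R\}$ is negligible.

**Step 2: bounded $s$.** Let $|s|\le R$. If $|\nu|>\sqrt l\ln l$, then $\sum\min(z_i^2,1)\ge\eta\ln^2l$. By Eq. (A9), removing these $\nu$ changes $G$ by less than any power of $l$. In the remaining window, $d_i:=w_i-\mathrm is_i$ is a linear form in $(b,\nu)$ of size $\tilde O(l^{-1/2})$. Put
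$$S=\sum s_i,\qquad S'=l^2\sum\lambda_i^2s_i,\qquad S_*=1+|S|+|S'|=\tilde O(\sqrt l),\qquad\Phi=\prod\varphi(s_i).$$
Since $\lambda\cdot s=0$,
$$\tfrac12\sum(w_i^2-b^2)=\Big(\mathrm ibu-\frac{Lu^2}2\Big)+\mathrm ib(1+\varepsilon b)S-\tfrac12(1+\varepsilon b)^2|s|^2 .$$
The first bracket equals $-b^2/2L-L\nu^2/2$. Together with the factor $1/2\pi$, it defines a Gaussian probability density in $(b,\nu)$. We denote its expectation by $\langle\cdot\rangle$. Its mass outside the window is smaller than any power of $l$.

Now expand $k(w)-w^2/2$ around $\mathrm is_i$ to third order in $d_i$, and sum over $i$. The linear and cubic terms are odd in $(b,\nu)$ and of total size $\tilde O(l^{-1/2})$. The quadratic terms sum to $\frac{\mathrm i\kappa}2(b^2S-u^2S'/l^2)+\tilde O(1/l)$. The remainder is $\tilde O(1/l)$. Boundedly many $s_i$ may lie outside a fixed disc in which $k$ is analytic. For these we expand $M$ itself to first order instead. Altogether,
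$$e^{\mathrm i\vartheta(b)}\prod_i\frac{M(w_i)}{M(b)}=e^{\mathrm ibu-Lu^2/2}\;e^{\mathrm ibS}\,\big[\Phi+W+\tilde O(S_*/l)\big], \tag{A10}$$
where $W$ is a polynomial in $(b,\nu)$ of degree at most three, of size $\tilde O(l^{-1/2})$, with $\langle W\rangle=0$. Hence $\langle e^{\mathrm ibS}W\rangle=\langle(e^{\mathrm ibS}-1)W\rangle=\tilde O(S_*/l)$. The corner entry $G_0$ of $G$ thus satisfies $|G_0|\le|\Phi|+\tilde O(S_*/l)$.

Next, $|M'(w)|+|M''(w)-M(w)|\le C|w|$ and $\sum|w_i|^2=\tilde O(1)$. So $G-G_0I$ has Hilbert–Schmidt norm $\tilde O(1)$, both before and after compression. For its trace, use
$$\frac{M''}{M}(w)=1+\kappa w+O(w^2),\qquad\sum w_i=(lb+\mathrm iu)+\mathrm i(1+\varepsilon b)S .$$
The form $lb+\mathrm iu$ has mean zero and size $\tilde O(\sqrt l)$, so Eq. (A10) gives $\operatorname{tr}(G-G_0I)=\tilde O(S_*)$. The arithmetic–geometric mean inequality for the squared singular values now yields
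$$|\det G|\le\big(\|G\|_{HS}^2/l\big)^{l/2}\le\big(|\Phi|^2+\tilde O(S_*/l)\big)^{l/2}. \tag{A11}$$

The ball $|s|\le R$ has volume at most $(C/\sqrt l)^{l-1}$. So its part where $|\Phi|\le\eta$ is negligible for a small fixed $\eta$. On the rest, $|\det G|\le|\Phi|^l\exp(S_*\ln^Cl)$.

Eliminate one coordinate with $\lambda_i\ge1/(2l)$ by means of $\lambda\cdot s=0$, and bound its factor $|\varphi|^l$ by one. The Jacobian is $O(\sqrt l)$. Under the weight $\prod|\varphi(s_i)|^l$ on $[-R,R]^{l-1}$, the remaining variables $\sqrt l\,s_i$ are independent, symmetric and uniformly sub-Gaussian. The total mass of this weight is $O((2\pi/l)^{(l-1)/2})$. Both $S$ and $S'$ are linear forms in the remaining $s_i$, with coefficients $\tilde O(1)$. Hence, for a large constant $C'$, the set where $S_*$ or some $\sqrt l|s_i|$ exceeds $\ln^{C'}l$ is negligible. To cover the eliminated coordinate, repeat the argument with another one.

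On what remains, $|\det G|\le\exp(-l|s|^2/2+\tilde O(1))$. Consider the Gaussian law on $\lambda^\perp$ with density proportional to $e^{-l|s|^2/2}$. Under it, the polynomials
$$|s|^2,\qquad lP:=l\sum\lambda_is_i^2,\qquad l\sum s_i^4$$
have variances $\tilde O(1/l)$. By hypercontractivity, they lie within $l^{-1/4}$ of $1,1,3$ outside a set of probability $\exp(-l^\eta)$. This set is negligible too.

**Step 3: the remaining $s$.** The Gaussian moments follow from Wick's rule, with
$$\langle b^2\rangle=L,\qquad\langle bu\rangle=\mathrm i,\qquad\langle u^2\rangle=0 .$$
In particular, a monomial has mean zero if its degree in $u$ exceeds its degree in $b$. Expanding $k(b+\mathrm i\zeta_i)$ to fourth order gives
$$\mathrm i\vartheta(b)+\sum_i[k(w_i)-k(b)-k(\mathrm is_i)]=\mathrm ibu-\frac{Lu^2}2+W_1+W_2+\tilde O(l^{-3/2}).$$
Here $W_1=\tilde O(l^{-1/2})$ and $W_2=\tilde O(1/l)$ are given by
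$$W_1=\big(\mathrm i(S+\xi)-\gamma|s|^2\big)b+\frac\kappa2\big(\mathrm ib^2u-Lbu^2-\mathrm iPu\big)-\frac{\mathrm i\kappa}6u^3\sum\lambda_i^3+\frac{\mathrm i\omega\sqrt l}2(b^2-L),$$
$$W_2=\mathrm i\gamma Sb^2+\frac{\mathrm i\rho}6b^3u-\frac{\rho L}4b^2u^2-\Big(\frac\rho4+\varepsilon\kappa+\frac{\varepsilon^2}2\Big)|s|^2b^2-\mathrm i\Big(\frac\rho2+\varepsilon\kappa\Big)Pbu+\cdots,$$
where the omitted monomials have mean zero. All $o(1)$ terms below are uniform in $s$.

Since $\langle b^3u\rangle=3\mathrm iL$ and $\langle b^2u^2\rangle=-2$,
$$l\langle W_2\rangle=2\mathrm i\gamma S-\varepsilon\kappa-\varepsilon^2+o(1).$$
For $W_1$, use the Wick products $b^2u={:}b^2u{:}+Lu+2\mathrm ib$ and $bu^2={:}bu^2{:}+2\mathrm iu$. To leading order, the linear part of $W_1$ is
$$\alpha b-\frac{3\mathrm i\kappa}{2l}u,\qquad\alpha:=\mathrm i(S+\xi)-\gamma-\kappa .$$
The square of the cubic part has mean zero. Indeed, $\langle{:}b^2u{:}^2\rangle=-4L$ and $\langle{:}b^2u{:}\,{:}bu^2{:}\rangle=-2\mathrm i$ give cancelling contributions, and all other pairings vanish. Thus $\langle W_1\rangle=0$ and $l\langle W_1^2\rangle=2\alpha^2+3\kappa\alpha-2\omega^2+o(1)$. Consequently,
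$$G_0^l=\Phi^l\exp\Big(\alpha^2+\frac{3\kappa\alpha}2-\omega^2+2\mathrm i\gamma S-\varepsilon\kappa-\varepsilon^2+o(1)\Big). \tag{A12}$$

Let $\mathbf E_*$ denote integration in $(b,\nu)$ against the integrand of $G_0$, normalized to have mass one. By Schur's formula, $\det G/G_0^l$ is the determinant of the compression to $\lambda^\perp$ of
$$\operatorname{diag}\big(\mathbf E_*k''(w_i)\big)+\operatorname{Cov}_*\big(k'(w_i),k'(w_j)\big).$$
The linear part of $W_1$ gives $l\,\mathbf E_*b=2\alpha+3\kappa/2+o(1)$ and $\mathbf E_*u=\mathrm i\alpha+o(1)$. Hence
$$\sum\mathbf E_*w_i=\alpha+\frac{3\kappa}2+\mathrm iS+o(1),\qquad\sum\mathbf E_*w_i^2=-1+o(1),\qquad\mathbf E_*k''(w_i)=1+\mathrm i\kappa s_i+\tilde O(1/l).$$
Using $k''(w)=1+\kappa w+\rho w^2/2+O(w^3)$, we obtain
$$\sum\ln\mathbf E_*k''(w_i)=\kappa\alpha+\mathrm i\kappa S+2\kappa^2-\frac\rho2+o(1).$$
The diagonal matrix is $I+\tilde O(l^{-1/2})$ in operator norm, so compression changes its determinant by a factor $1+o(1)$.

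For the covariance term, note that $k'(w_i)-k'(\mathrm is_i)=b+\mathrm iu\lambda_i+\tilde O(1/l)$. Its compression is therefore $L\tilde{\mathbf 1}\tilde{\mathbf 1}^\top$, up to $\tilde O(l^{-1/2})$ in trace norm. As $L|\tilde{\mathbf 1}|^2=lL-1\to1$, this term doubles the determinant. So
$$\det G=2\,G_0^l\exp\Big(\kappa\alpha+\mathrm i\kappa S+2\kappa^2-\frac\rho2+o(1)\Big). \tag{A13}$$

Finally, with $Y=l\sum s_i^3-3S$,
$$\Phi^l=\exp\Big(-\frac{l|s|^2}2-\frac{\mathrm i\kappa S}2-\frac{\mathrm i\kappa Y}6+\frac\rho8+o(1)\Big).$$
Combining this with Eqs. (A12) and (A13) gives
$$\det G=2e^{-l|s|^2/2}\exp\Big(-(S+\xi)^2+\mathrm i\kappa S-\frac{\mathrm i\kappa Y}6+\mathrm i\xi\Big(\frac\kappa2-2\gamma\Big)-\omega^2+\frac{\kappa^2-\varepsilon\kappa}2-\frac{3\rho}8+o(1)\Big).$$

The last exponential is bounded. Under the Gaussian law on $\lambda^\perp$, $S$ has variance $1-1/(lL)\to1/2$. The variable $Y$ is $l^{-1/2}$ times the sum of the third Hermite polynomials of the $\sqrt l\,s_i$. Projecting an IID Gaussian vector on $\lambda^\perp$ changes $Y$ by $o(1)$ in probability. By the CLT, $(S,Y)$ converges to independent centered Normal variables with variances $1/2$ and $6$. For these,
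$$\mathbf E\,e^{-\mathrm i\kappa Y/6}=e^{-\kappa^2/12},\qquad\mathbf E\,e^{-(S+\xi)^2+\mathrm i\kappa S}=\frac1{\sqrt2}\,e^{-\xi^2/2-\mathrm i\kappa\xi/2-\kappa^2/8}.$$
Since $\frac12-\frac1{12}-\frac18=\frac7{24}$, the lemma follows. ∎

### D. Proof of propositions 1 and 2

Let $v\to t_*$ and let $\lambda$ be typical, outside the null set on which Eq. (A6) may fail. Put $Q=\frac12\sqrt l\,(B_2-lL)$. By Eq. (A6) and Lemma 7, the measure $\Gamma_{v,\lambda}$ has mass
$$l!\,(2\pi l)^{-(l-1)/2}\,\sqrt2\,e^{C_0}\,(1+o(1)).$$
Normalize it to a probability measure. By Lévy's continuity theorem, $\sqrt l\,B_3\to0$, and $(B_1+2\gamma,\,Q)$ converges to independent centered Normal variables with variances $1$ and $2$.

Now apply Lemma 6. The factor $e^{C_0}$ cancels, and so does the Gaussian weight of $B_1$. Since $\int\chi=1$, every continuous compactly supported $F$ satisfies
$$\int F(Q,\sqrt lB_3)\,\frac{\chi(B_1)}{g(b)^l}\,\Gamma_{v,\lambda}(db)=l!\,\sqrt{2l}\,\Big(\mathbf E\,F(\sqrt2\,\mathcal N,0)+o(1)\Big). \tag{A14}$$

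Put $z=\theta l^{3/2}(v-t_l)$, and keep $z$, $Z_2$, $Q$ and $\sqrt lB_3$ bounded. Then $\sum k(b_j)=B_2/2+o(l^{-1/2})$ when $\sqrt lB_3\to0$. Equations (4), (A4) and (A8) and Lemma 6 give
$$Z_1=-z+Z_2+Q+\tfrac\kappa6\sqrt lB_3+o(1). \tag{A15}$$
Equation (A3) gives $Q=Z_3+o(1)$. Since $l^2/c\to0$, Stirling's formula gives
$$\binom clq^l(1-q)^{c-l}=\frac{e^{-Z_1^2/2}}{\sqrt{2\pi l}}\,(1+o(1)).$$

Insert these estimates into Eq. (A5). We have $|\lambda|\sim\sqrt{2/l}$ and $dv=dz/(\theta l^{3/2})$. Also $d\lambda_1\cdots d\lambda_{l-1}=\pi_l(d\lambda)/(l-1)!$, where $\pi_l$ is the uniform law on the simplex. All powers of $l$ cancel. Weighted by $F$, and restricted to the event of Lemma 5, the law of $(z,\lambda)$ is
$$\Big(\mathbf E\Big[F(\sqrt2\,\mathcal N,0)\,\frac{e^{-(Z_2+\sqrt2\,\mathcal N-z)^2/2}}{\sqrt{2\pi}}\Big]+o(1)\Big)\,dz\,\pi_l(d\lambda). \tag{A16}$$
This holds uniformly for bounded $z$ and for typical $\lambda$ with bounded $Z_2$.

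As $F$ increases to one and the bounds on $z$ and $Z_2$ are relaxed, the main term of Eq. (A16) becomes a probability measure. Under it, $\lambda$ is uniform, and given $\lambda$ the variable $z$ is Normal with mean $Z_2$ and variance $3$. The true law has total mass one. Hence everything we excluded, including non-regularity, has vanishing probability, and the law of $(z,\lambda)$ approaches this measure in total variation.

Under $\pi_l$, $Z_2$ converges in law to $\mathcal N$. So the density of $z$ converges in $L^1$ to the centered Normal density of variance $4$. This is Eq. (7). Keeping $F$ general in Eq. (A16), and using Eq. (A15), gives the joint limit of $(Z_1,Z_2,Z_3)$ and the last assertion of proposition 2. ∎

### E. Proof of proposition 3

By Eq. (1), the value of $-\mathbf T^\top$ is $-V$. Apply proposition 2 to that matrix, with the tilt $-\theta>0$, and use the symmetry of $\mathcal N$. ∎

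### F. Proof of proposition 4

Fix a real $x$, and let $c=\lfloor(l+2x\sqrt l)/(e\,q_l(t_*))\rfloor$. By Eq. (A8), the coupling of Eq. (3) holds and $\theta l^{3/2}(t_l-t_*)\to2x$. Proposition 2 then gives $\Pr(V\ge t_*)\to\Pr(\mathcal N\le x)$.

If $N_l\le c$, then $V\ge t_*$ by Eq. (1). For the converse, proposition 1 shows that the convex hull contains $V\mathbf 1$ with probability tending to one. Take $t'$ slightly below $t_*$, and apply propositions 1 and 2 to the first $\lceil e^{lJ(t')}\rceil$ rows. With probability tending to one, the hull also contains $V'\mathbf 1$ for some $V'<t_*$. On these two events, $V\ge t_*$ implies by convexity that the hull contains $t_*\mathbf 1$. Hence $\Pr(N_l\le c)\to\Pr(\mathcal N\le x)$. ∎

## Table 1

| | Pure Max-Min [2] | Mixed Max-Min |
|---|---|---|
| 1. Entries | Density | $L^p$ density and exponential moment |
| 2. Anchor $t$ | $c\Pr(T>t)^l=1$ | $c\,q_l(t)=l/e$ |
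| 3. Rows used | $1$ | $l$ |
| 4. Magnitude | $\Pr(T>t)/(l\,f(t))$ | $2/(\theta\,l^{3/2})$ |
| 5. Statistics | Gumbel | Normal |

**Table 1.** The pure and the mixed Max-Min of a $c\times l$ IID matrix with geometrically coupled dimensions.
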